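# The Jacobian factor and a trace formula for nonlinear recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The static path integral of a random recurrent network contains a Jacobian factor that is usually discarded. Its inverse is a sum over all equilibria, each weighted by its inverse Jacobian determinant. We determine this factor rigorously for a large number of neurons. In both the stable and the chaotic phase it is of order one, and equals the determinant of an effective linear network times an explicit constant and an independent log-normal variable. It diverges exactly at the edge of chaos. Without external input the log-normal variable disappears, and the sum over all equilibria of the chaotic network reduces to one determinant, realization by realization. The same holds for orbits of any fixed period, which gives the traces of the transfer operator and a periodic-orbit sum rule. We also identify the ensemble of equilibria that the known participation dimension describes beyond the instability.

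## 1 Introduction

Equilibria organize much of what is known about recurrent neural networks. In the standard random model [2], they solve $\phi=Wf(\phi)+\xi$, where $W$ is a Gaussian coupling matrix, $f$ an activation function and $\xi$ a static input. At weak coupling there is one solution. Beyond the transition to chaos their expected number is exponential in the network size $N$ [3, 4, 5].

Mato, Rigatuso and Torroba [1] computed the covariance statistics of these equilibria by imposing the equation with a delta function. Their integral is normalized by a factor $F(W,\xi)$, which they regard as intractable but subleading, and drop. Integrating its defining relation gives

$$
\frac1{F(W,\xi)}=\int d\phi\;\delta\big(\phi-Wf(\phi)-\xi\big)=\sum_{\text{equilibria}}\frac{1}{|\det(1-W\,\mathrm{diag}f'(\phi))|}. \tag{1.1}
$$

Their formulas are regular at every coupling and show no sign of the transition. Yet the omitted sum changes there from one term to very many. We therefore ask what $F$ is, and whether it sees the transition.

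Let $\lambda^2/N$ and $D$ be the variances of $W_{ij}$ and $\xi_i$, and let $\langle\cdot\rangle_G$ be a centered Gaussian average with variance $G$. Define

$$
G=D+\lambda^2\langle f^2\rangle_G,\quad U=\frac{\langle xf\rangle_G}{G},\quad \theta=\lambda^2U^2,\quad \chi=\lambda^2\partial_G\langle f^2\rangle_G,\quad \kappa=\lambda^2\langle f'^2\rangle_G. \tag{1.2}
$$

Mean field theory places the edge of chaos at $\kappa=1$ [2, 6]. We prove that, on either side of it,

$$
F(W,\xi)\simeq\frac{1-\chi}{1-\theta}\,\det(1-UW)\;e^{\sigma g+\sigma^2/2},\qquad \sigma^2=\log\frac{1-\theta}{1-\kappa_*}. \tag{1.3}
$$

Here $g$ is a standard Gaussian independent of $W$. The number $\kappa_*<1$ equals $\kappa$ in the stable phase and is fixed by a scalar equation in the chaotic phase. At $\kappa=1$, $F\to\infty$ in probability.

Without input there is no log-normal factor. For $f=\tanh$ and every $\lambda>1$, for example,

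$$
\det(1-UW)\sum_{\phi=Wf(\phi)}\frac1{|\det(1-W\,\mathrm{diag}f'(\phi))|}\;\longrightarrow\;\frac{1-\theta}{1-\chi} \tag{1.4}
$$

in probability, although each term tends to zero. The weights in (1.1) are those of periodic orbit theory [7], and we obtain these results for every fixed period of the discrete-time network.

The closest earlier work is by Wang and Huang [8], following [9]. They noted this weighting of equilibria, and their replica calculation predicts that the input average of (1.1) is $e^{o(N)}$. We determine that average up to a factor $1+o(1)$.

Sec. 2 defines the partition functions and collective fields. Sec. 3 derives the four theorems. Sec. 4 treats specific activations and compares with the literature, and Sec. 5 concludes. Two appendices control pairs of nearly coincident solutions.

## 2 Model and partition functions

The $W_{ij}$, including the diagonal, are independent $\mathcal N(0,\lambda^2/N)$ variables. We always assume

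**(A1)** $f$ is odd, nondecreasing and not identically zero, $f(x)/x$ is nonincreasing for $x>0$, and $|f(x)|\le C(1+|x|^p)$ for some $0\le p<1$.

Whenever individual solutions are summed, with period $k$, we also assume

**(A2)** $f'$ is positive and Hölder continuous. Unless $k=1$ and $D>0$, $f$ is real analytic.

Together these give $0<f'\le f'(0)$. If $D=0$ we assume (A2) and $\lambda f'(0)>1$. Limits are taken as $N\to\infty$ with $f,\lambda,D,k$ fixed, and $c,C$ denote positive constants independent of $N$.

### 2.1 Sums over cycles

Let $\xi_t\sim\mathcal N(0,DI_N)$, $t\in\mathbb Z_k$, be independent inputs. For $\phi=(\phi_t)\in\mathbb R^{kN}$ put

$$
H(\phi)_t=\phi_t-Wf(\phi_{t-1}),\qquad J(\phi)=H'(\phi).
$$

A *cycle* is a solution of $H(\phi)=\xi$ at which

$$
\det J(\phi)=\det\big(1-W\,\mathrm{diag}f'(\phi_{k-1})\cdots W\,\mathrm{diag}f'(\phi_0)\big)
$$

is nonzero. With $\gamma_D$ the density of $\mathcal N(0,DI)$, define

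$$
Y_k(W,\xi)=\sum_{\text{cycles}}\frac1{|\det J(\phi)|},\qquad Z_k(W)=\int d\phi\;\gamma_D(H(\phi))\quad(D>0). \tag{2.1}
$$

Thus $F=1/Y_1$. For fixed $\phi$, $\det J$ is a nonzero polynomial in $W$, so almost surely it is nonzero for almost every $\phi$. The change of variables $\xi=H(\phi)$ then gives $Z_k=\mathbb E_\xi Y_k$.

The integral $Z_1$ is the partition function of [1] without $F$. It also has a dynamical meaning. If $P(x,y)=\gamma_D(y-Wf(x))$ is the transition kernel of the discrete-time network with white noise, then

$$
Z_k=\int dx\,P^k(x,x)=:\operatorname{tr}P^k .
$$

### 2.2 Mean field equations

By (A1), $V(G)=\langle f^2\rangle_G/G$ decreases strictly to zero, so (1.2) has a unique solution $G>0$. Moreover $0\le\chi<1$. For $D>0$ this follows from $\chi\le\lambda^2V(G)=1-D/G$. For $D=0$ it follows from $\chi=\lambda^2\langle xff'\rangle_G/G<\lambda^2V(G)=1$.

Let $K(q)=\lambda^2\langle f(x)f(y)\rangle$ for a Gaussian pair with variances $G$ and covariance $q$. By Mehler's formula, $K$ is an odd power series with nonnegative coefficients. It is strictly convex on $[0,G]$, with

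$$
K'(0)=\theta,\qquad K(G)=G-D,
$$

and $K'(G)=\kappa$ under (A2). In particular $\theta<1$.

For $0\le s\le D$, let $q(s)$ be the smallest nonnegative root of

$$
q=s+K(q). \tag{2.2}
$$

It is continuous and increasing in $s$. Convexity gives the following alternatives.

- If $s<D$ or $\kappa>1$, then $q(s)$ is the only root in $(-G,G)$, and $K'(q(s))<1$.
- If $s=D$ and $\kappa\le1$, there is no root in $(-G,G)$, and $q(D)=G$.

We set

$$
\kappa_*=K'(q(D)),\qquad e^{-\tau(s)}=(1-\theta^k)^{k-1}\big(1-K'(q(s))^k\big). \tag{2.3}
$$

Hence $\tau(D)$ is finite exactly when $\kappa\ne1$. For $D=0$ we have $\kappa>1$ and $\kappa_*=\theta$.

### 2.3 Collective fields

A product of partition functions is an integral over $n$ vectors in $\mathbb R^N$. Group its variables by neuron, $\Phi=(\Phi_1,\dots,\Phi_N)$ with $\Phi_i\in\mathbb R^n$. The constraints take the form

$$
\Phi_i=\sum_jW_{ij}\,\mathbf f(\Phi_j)+\boldsymbol\xi_i,\qquad \boldsymbol\xi_i\sim\mathcal N(0,\mathbf D).
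$$

For one cycle, $n=k$, $\mathbf f(x)_t=f(x_{t-1})$ and $\mathbf D=DI$. At fixed $\Phi$ the right-hand sides are independent Gaussian vectors with covariance

$$
M(\Phi)=\mathbf D+\frac{\lambda^2}N\sum_j\mathbf f(\Phi_j)\mathbf f(\Phi_j)^T .
$$

Let $p_M$ be the joint density of $N$ independent $\mathcal N(0,M)$ vectors. The disorder average of the product is then the total mass of

$$
\mathfrak m(d\Phi)=p_{M(\Phi)}(\Phi)\,d\Phi, \tag{2.4}
$$

defined where $M(\Phi)\succ0$. For $k=1$ this is the replicated measure of [1]. The associated mean field map is

$$
T(M)=\mathbf D+\lambda^2\langle\mathbf f\mathbf f^T\rangle_M .
$$

We will also use the Kac–Rice identity [10]. For measurable $h\ge0$ supported on $M(\phi)\succ0$,

$$
\mathbb E\sum_{\text{cycles}}\frac{h(\phi,W,\xi)}{|\det J(\phi)|}=\int\mathfrak m(d\phi)\;\mathbb E\big[h\,\mathbf 1_{\det J\ne0}\,\big|\,H(\phi)=\xi\big]. \tag{2.5}
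$$

In our finite-dimensional setting this is the co-area formula on the $C^1$ manifold $\{H(\phi)=\xi\}$, projected once onto $\phi$ and once onto the disorder.

## 3 Large $N$ solution

### 3.1 Saddle point and its prefactor

Our quantities are of order one, so we need the saddle point approximation with its prefactor. The following is a Laplace approximation in the spirit of [11], proved by Le Cam's change of measure.

**Lemma 1.** *Let $|\mathbf f(x)|\le C_f(1+|x|)$, and let $\mathcal K$ be a compact set of positive definite matrices.*

*(a) If $|T(M)-M|\ge\delta>0$ on $\mathcal K$, then $\mathfrak m(M(\Phi)\in\mathcal K)\le Ce^{-cN}$ for large $N$, uniformly for given $\mathcal K,\delta,C_f,\lambda$.*

*(b) Suppose $T$ has exactly one fixed point $M_*$ in $\mathcal K$, that it is interior, and that $1-T'$ is invertible, where $T'=T'(M_*)$. Then*

$$
\mathfrak m(M(\Phi)\in\mathcal K)\to|\det(1-T')|^{-1}.
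$$

*Under the normalized restriction of $\mathfrak m$, $\hat M=\sqrt N(M(\Phi)-M_*)$ converges, with all moments, to $(1-T')^{-1}\mathbf g$. Here $\mathbf g$ is centered Gaussian with the covariance of $\lambda^2\mathbf f\mathbf f^T$ under $\mathcal N(0,M_*)$. Events of vanishing $p_{M_*}$-probability have vanishing mass under this restriction.*

*Proof.* Tile the symmetric matrices, in the variable $M^{-1}$, by cubes of side $N^{-1/2}$. The only term of $\log p_M(\Phi)$ that is not affine in $M^{-1}$ is $\frac N2\log\det M^{-1}$. It is independent of $\Phi$, and affine up to $O(1)$ on each cube meeting $\mathcal K$. An affine function is largest at a vertex, so for $M(\Phi)\in\mathcal K$,

$$
p_{M(\Phi)}(\Phi)\le C\sum_{M}p_M(\Phi)\,\mathbf 1\{|M(\Phi)-M|\le CN^{-1/2}\}, \tag{3.1}
$$

where $M^{-1}$ runs over the polynomially many vertices of these cubes.

Under $p_M$, $M(\Phi)$ is an average of independent subexponential variables with mean $T(M)$. By Bernstein's inequality, the corresponding term of (3.1) has mass at most $Ce^{-cN|T(M)-M|^2}$. Since $T$ is uniformly Lipschitz near $\mathcal K$, this proves (a).

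In case (b), $|T(M)-M|\ge c|M-M_*|$ on $\mathcal K$. Summing over vertices bounds the mass of $|\hat M|>R$ by $Ce^{-cR^2}$. On $|\hat M|\le R$ only boundedly many terms of (3.1) contribute, each with $|M-M_*|=O(N^{-1/2})$. There the density of $\mathfrak m$ relative to $p_{M_*}$ is therefore bounded in $L^2$. This gives uniform integrability and the last assertion.

By Taylor expansion, the density equals

$$
\exp\big(\hat M\cdot S_N-\tfrac12\hat M\cdot\mathcal I\hat M+o(1)\big)
$$

in $p_{M_*}$-probability. Here $S_N=N^{-1/2}\nabla_M\log p_M|_{M_*}$, and $\mathcal I$ is its covariance. Under $p_{M_*}$, $(\hat M,S_N)$ converges to a Gaussian pair $(\mathbf g,S)$, and differentiating $T$ gives $\mathbb E[\mathbf g\,(u\cdot S)]=T'u$.

For fixed $u$, the weight $e^{u\cdot S-u\cdot\mathcal Iu/2}$ thus shifts $\mathbf g$ by $T'u$. If $\pi$ is the density of $\mathbf g$, the limiting measure of $\hat M$ has density $\pi(u-T'u)$, which proves (b). If $\mathbf g$ is degenerate, we work on its support. This contains the range of $T'$, so the determinant is unchanged. ∎

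Two remarks let us reduce to compact sets. First, suppose $M(\Phi)\succeq cI$ and $\|M(\Phi)\|\le C(1+u^p)$, where $u=|\Phi|^2/N$. Multiplying the maximal density by the volume gives, for $j\ge1$,

$$
\mathfrak m(j\le u\le j+1)\le(Cj)^{nN/2}e^{-cNj^{1-p}}. \tag{3.2}
$$

So large $u$ is exponentially negligible, also with polynomial insertions.

Second, for a matrix with two diagonal blocks,

$$
M\succeq\mathrm{diag}(0,cI),\quad M_{11}\succeq cI,\quad M_{22}\preceq CI\quad\Longrightarrow\quad M\succeq c'I. \tag{3.3}
$$

Indeed, $|M^{1/2}(x,y)|\ge\max(\sqrt c\,|y|,\ \sqrt c\,|x|-\sqrt C\,|y|)$.

### 3.2 Moments of the partition functions

We compare the network with a linear one that has the same $W$, activation $Ux$ and input variance $G(1-\theta)$. Let $Z_k'$ be its integral (2.1), restricted to $|\phi|^2\le bN$ for a large constant $b$.

Consider finitely many replicas $\alpha$, each a nonlinear cycle or a restricted linear one. The inputs of two nonlinear replicas may have equal-time covariance $s_{\alpha\beta}\in[0,D)$, provided $\mathbf D\succ0$. All other cross-covariances vanish. When $D=0$ we instead allow at most one nonlinear replica, restricted to $M(\phi)\succeq\eta I$ with $0<\eta<G$. By (3.2) and (3.3), we can work on a compact set of positive definite matrices.

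The equation $T(M)=M$ expresses each entry in terms of entries one time step earlier. The variances of a replica form a periodic orbit of a nondecreasing map, so they are constant and equal to $G$. The off-diagonal entries then form periodic orbits of $q\mapsto s+K(q)$, with $s$ the corresponding input covariance. If a linear replica is involved, the map is $q\mapsto\theta q$. Hence there is a unique positive definite fixed point, with off-diagonal entries $q(s)$.

The derivative $T'$ is block triangular, because variances depend only on variances. An orbit of entries with length $j$ and slope $w$ contributes $1-w^j$ to $\det(1-T')$. There are three kinds of contribution:

- The variances of one replica give $1-\chi^k$, or $1-\theta^k$ if it is linear.
- The other entries within one replica give $\Gamma_k=(1-\theta^k)^{(k-1)/2}$ for odd $k$, and $\Gamma_k=(1-\theta^k)^{k/2-1}(1-\theta^{k/2})$ for even $k$.
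- The entries between two replicas form $k$ orbits of length $k$, and give $e^{-\tau(s_{\alpha\beta})}$.

Multiply each nonlinear replica by $a_k=(1-\chi^k)\Gamma_k$, and each linear one by $a_k'=(1-\theta^k)\Gamma_k$. Lemma 1 yields

$$
\text{normalized mass}\;\longrightarrow\;\prod_{\alpha<\beta}e^{\tau(s_{\alpha\beta})}. \tag{3.4}
$$

For independent inputs this limit does not depend on which replicas are linear. This is what lets us compare the two networks at fixed $W$.

### 3.3 The trace formula

Put $L=a_kZ_k$ and $L'=a_k'Z_k'$. By (3.4), $\mathbb EL^2$, $\mathbb ELL'$ and $\mathbb EL'^2$ have the same limit. Hence $\mathbb E(L-L')^2\to0$.

It remains to evaluate $Z'_k$. Writing $(\mathcal W\phi)_t=UW\phi_{t-1}$, we have

$$
Z_k'=\frac{\mathbb P_{\xi'}\big(|(1-\mathcal W)^{-1}\xi'|^2\le bN\big)}{|\det(1-U^kW^k)|},\qquad \xi'\sim\mathcal N(0,G(1-\theta)I).
$$

Bai and Yin [12] proved that $\limsup\|W^j\|\le(j+1)\lambda^j$ almost surely, for each $j$. Choose $j$ with $(j+1)\theta^{j/2}<1$. Then, with probability tending to one, $\|(1-\mathcal W)^{-1}\|\le C$ and the determinant is positive. For large $b$ we conclude that

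$$
Z_k'\det(1-U^kW^k)\to1\quad\text{in probability}. \tag{3.5}
$$

The determinant is the product of $\det(1-\omega UW)$ over $\omega^k=1$. Expanding in principal minors,

$$
\mathbb E|\det(1-\omega UW)|^2=\sum_j\binom Nj\,j!\,\Big(\frac\theta N\Big)^j\le\frac1{1-\theta}.
$$

So $L'$ and $L$ are bounded away from zero and infinity in probability. We arrive at the first result.

**Theorem 1.** *Assume (A1) and $D>0$. For every $\lambda>0$ and $k\ge1$, $\log Z_k$ is tight, and*

$$
\operatorname{tr}P^k\;\det(1-U^kW^k)\longrightarrow\frac{1-\theta^k}{1-\chi^k}\qquad\text{in probability}.
$$

### 3.4 Dependence on the input

For a single input, two replicas share the same $\xi$ and $M$ can be singular. Appendix A proves the following substitute for (3.4). When $D=0$, $Y_k$ is replaced by the sum $Y_k^\eta$ over cycles with $M(\phi)\succeq\eta I$.

**Lemma 2.** *Assume (A1), (A2) and $\kappa\ne1$. There is a partial sum $\tilde Y$ of $Y_k$ such that*

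$$
\mathbb E(Y_k-\tilde Y)\to0,\qquad a_k\mathbb E\tilde Y\to1,\qquad\limsup a_k^2\,\mathbb E\tilde Y^2\le e^{\tau(D)}.
$$

*In $\mathbb E\tilde Y^2$, pairs of distinct cycles contribute $o(1)$ if $\kappa<1$, and pairs of equal cycles contribute $o(1)$ if $\kappa>1$.*

A log-normal law is not determined by its moments. We therefore reveal the input gradually, adapting the martingale method of Comets and Neveu [13].

Let $D>0$ and write $\xi=\xi(D)$, where $\xi(s)$ is a standard Brownian motion in $\mathbb R^{kN}$. Let $\mathcal F_s$ be generated by $W$ and the path up to time $s$, and put $L_s=a_k\mathbb E[Y_k|\mathcal F_s]$. Then $L_0=a_kZ_k$ and $L_D=a_kY_k$. For $s<D$,

$$
L_s=a_k\int d\phi\;\gamma_{D-s}\big(H(\phi)-\xi(s)\big).
$$

By (3.4) with $s_{\alpha\beta}=\min(s_\alpha,s_\beta)$, the mixed moments of the $L_s$ converge to those of $e^{B(\tau(s))-\tau(s)/2}$, where $B$ is a scalar Brownian motion.

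Fix $s<s'\le\bar s<D$ and put $\Delta=\tau(s')-\tau(s)$. It follows that $\lim\mathbb E(L_{s'}-L_s)^4\le C\Delta^2$. Next let $Q=\mathbb E[L_{s'}^2|\mathcal F_s]$. Applying (3.4) to four replicas whose input paths branch at $s$ and $s'$ gives

$$
\mathbb EQ^2\to e^{6\tau(s)+2\Delta},\qquad \mathbb EQL_s^2\to e^{6\tau(s)+\Delta},\qquad \mathbb EL_s^4\to e^{6\tau(s)}.
$$

Hence $Q-e^\Delta L_s^2\to0$ in mean square.

Let $h$ be bounded on $[0,\infty)$ with three bounded derivatives. Define $h_u(y)=\mathbb E\,h(ye^{\sqrt u\,g-u/2})$ with $g$ standard Gaussian. In the expansions of $\mathbb E[h(L_{s'})|\mathcal F_s]$ and $h_\Delta(L_s)$ around $L_s$, the linear terms vanish and the quadratic terms agree asymptotically. Thus

$$
\limsup_N\mathbb E\big|\,\mathbb E[h(L_{s'})|\mathcal F_s]-h_\Delta(L_s)\big|\le C\Delta^{3/2}.
$$

Apply this to $h_{\tau(\bar s)-\tau(s')}$, sum over a partition of $[0,\bar s]$, and refine the partition. The result is

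$$
\mathbb E[h(L_{\bar s})|W]-h_{\tau(\bar s)-\tau(0)}(L_0)\to0\quad\text{in mean}. \tag{3.6}
$$

*The case $\kappa\ne1$.* Put $\tilde L_s=a_k\mathbb E[\tilde Y|\mathcal F_s]\le L_s$. For $s<D$, the difference $L_s-\tilde L_s$ tends to zero in mean and has bounded fourth moment. So $\mathbb E\tilde L_s^2\to e^{\tau(s)}$. Orthogonality of martingale increments and Lemma 2 give

$$
\limsup_N\mathbb E|L_D-L_s|\le\big(e^{\tau(D)}-e^{\tau(s)}\big)^{1/2}.
$$

Therefore (3.6) extends to $\bar s=D$. Since $L_0$ depends only on $W$ and $\log L_0$ is tight, a finite net of its values lets us replace a compactly supported $h$ by $h(\cdot/L_0)$. This identifies the conditional law of $Y_k/Z_k$.

In particular $Y_k$ is bounded away from zero in probability. If $w$ denotes the terms of $\tilde Y$, then $(\max w)^2\le\sum w^2\le\tilde Y\max w$. The last part of Lemma 2 thus determines the share of the largest term.

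*The case $\kappa=1$.* Take $h(y)=1-e^{-y}$. Concavity and (3.6) give

$$
\limsup\mathbb Eh(L_D)\le\limsup\mathbb Eh(L_s)\le h_{\tau(s)-\tau(0)}(1).
$$

The right side tends to zero as $s\to D$, because $\tau(s)\to\infty$. We have proved the following.

**Theorem 2.** *Assume (A1), (A2) and $D>0$.*

*(i) If $\kappa\ne1$, the conditional law of $\log(Y_k/Z_k)$ given $W$ converges weakly, in probability, to $\mathcal N(-\sigma_k^2/2,\sigma_k^2)$, where*

$$
\sigma_k^2=\log\frac{1-\theta^k}{1-\kappa_*^k}.
$$

*(ii) The fraction of $Y_k$ carried by its largest term tends in probability to one if $\kappa<1$, and to zero if $\kappa>1$.*

*(iii) If $\kappa=1$, then $Y_k\to0$ in probability.*

For $k=1$, Theorems 1 and 2 are the precise form of (1.3).

They also measure the effect of dropping $F$, which changes the input density from $\gamma_D$ to $\gamma_DY_1/Z_1$. The total variation distance between the two is $\mathbb E_\xi(1-Y_1/Z_1)_+$. It converges to $\operatorname{erf}(\sigma_1/\sqrt8)<1$ when $\kappa\ne1$, and to one when $\kappa=1$. The two input distributions become mutually singular exactly at the edge of chaos.

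### 3.5 The autonomous network

Let $D=0$. By Lemma 2, $\limsup a_k^2\,\mathbb E\tilde Y^2\le e^{\tau(0)}=\lim\mathbb EL'^2$.

For the cross term, consider the measure $\mathfrak m(d\phi)\,\mathbb P(dW|H(\phi)=0)$ on $M(\phi)\succeq\eta I$. By (3.4), the integral of $a_kL'$ tends to $e^{\tau(0)}$, and that of $L'^2$ is bounded. By (2.5) and Lemma 2, the configurations omitted from $\tilde Y$ have vanishing mass. The Cauchy–Schwarz inequality then gives $a_k\mathbb E\tilde YL'\to e^{\tau(0)}$.

Hence $a_k\tilde Y-L'\to0$ in mean square, and (3.5) applies. For $k=1$, Appendix A.4 shows that equilibria with $M(\phi)<\eta$ have vanishing total weight.

**Theorem 3.** *Assume (A1), (A2), $D=0$ and $\lambda f'(0)>1$. For every $k\ge1$ and $0<\eta<G$,*

$$
Y_k^\eta\,\det(1-U^kW^k)\longrightarrow\frac{1-\theta^k}{1-\chi^k}\qquad\text{in probability}.
$$

*For $k=1$ the same holds for the unrestricted sum $Y_1$.*

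The restriction removes orbits whose $k$ output vectors are nearly linearly dependent, such as repetitions of shorter orbits.

As $k\to\infty$, both $a_k$ and $e^{\tau(0)}=(1-\theta^k)^{-k}$ tend to one. By Chebyshev's inequality for $L'$, $Y_k^\eta\to1$ in probability when first $N\to\infty$ and then $k\to\infty$. This is the dissipative form of the Hannay–Ozorio de Almeida sum rule [7, 14], obtained in this order of limits without a hyperbolicity assumption.

### 3.6 Participation dimension

Let $D>0$, and let $\mu(d\phi)=\gamma_D(H(\phi))\,d\phi/Z_k$ be the ensemble without the Jacobian. For a probability measure $\nu$ define

$$
C(\nu)=\int e(\phi_0)e(\phi_0)^T\,d\nu,\qquad e=f/\langle f^2\rangle_G^{1/2},\qquad D_{PR}(\nu)=\frac{(\operatorname{tr}C(\nu))^2}{\operatorname{tr}C(\nu)^2}.
$$

The corresponding matrix for the linear network is

$$
C^{\rm lin}=\frac{1-\theta}k\sum_{\omega^k=1}(1-\omega UW)^{-1}\big[(1-\omega UW)^{-1}\big]^*.
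$$

Its restricted version $C'$ differs from it by an exponentially small amount, with probability tending to one.

For replicas with independent inputs, the overlap $X_{\alpha\beta}=N^{-1/2}e_\alpha(\phi_0^\alpha)\cdot e_\beta(\phi_0^\beta)$ is a normalized entry of $\hat M$. At $M_*=GI$, the off-diagonal entries of $\mathbf g$ are independent, and $T'$ acts on them as $\theta$ times the time shift. By Lemma 1, the $X_{\alpha\beta}$ converge with all moments to independent centered Gaussians of variance

$$
\frac{1}{(1-\theta^k)^2}\sum_{j=0}^{k-1}\theta^{2j}=\frac1{d_k},\qquad d_k=(1-\theta^2)\,\frac{1-\theta^k}{1+\theta^k}.
$$

Again this does not depend on which replicas are linear. The trace of a product of two covariance matrices is $N$ times the average of $X_{12}^2$. Expanding the square therefore gives

$$
N^{-1}\mathbb E\|L\,C(\mu)-L'C'\|_F^2\to0,
$$

and so $N^{-1}\|C(\mu)-C^{\rm lin}\|_F^2\to0$ in probability.

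To restore the Jacobian, let $\mathcal R$ be the operator on $L^2(\mu)$ with kernel $X_{12}^2-1/d_k$. The limits of $X_{12},X_{23},X_{34},X_{41}$ are independent, so $\mathbb E[L^4\operatorname{tr}\mathcal R^4]\to0$. Thus $\|\mathcal R\|\to0$ in probability. For a probability measure $\nu=w\mu$ with $w\le R$,

$$
\frac{\|C(\nu)-C(\mu)\|_F^2}N=\big(w-1,\mathcal R(w-1)\big),\qquad \frac{\operatorname{tr}C(\nu)^2}N-\frac1{d_k}=(w,\mathcal Rw).
$$

Both are at most $R\|\mathcal R\|$ in absolute value. The moment bounds on the diagonal of $\hat M$ also give $N^{-1}\operatorname{tr}C(\nu)=1+O(RN^{-1/2})$ in probability.

Now draw $\xi$ from $\gamma_D$ and select a cycle with probability $1/(Y_k|\det J|)$. We call this the normalized ensemble. Its density relative to $\mu$ is $Z_k/Y_k$, which is tight under $\gamma_D$ by Theorem 2 when $\kappa\ne1$.

**Theorem 4.** *Assume (A1) and $D>0$. There is a sequence $R_N\to\infty$ such that, in probability and uniformly over probability measures $\nu\le R_N\mu$,*

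$$
N^{-1}\|C(\nu)-C^{\rm lin}\|_F^2\to0,\qquad D_{PR}(\nu)/N\to d_k .
$$

*Under (A2) and $\kappa\ne1$, this includes the normalized ensemble after discarding a set of inputs of vanishing probability.*

For $k=1$ we recover $D_{PR}\simeq N(1-\lambda^2U^2)^2$, the formula of [1]. It remains valid in the chaotic phase, where it describes equilibria weighted by their inverse Jacobian. As $k$ grows, $d_k$ increases to $1-\theta^2$, the value for the linear discrete-time network with white noise.

## 4 Applications

### 4.1 Power-law activations

Theorem 1 and the first part of Theorem 4 need no smoothness. They cover $f(x)=\alpha\,\mathrm{sgn}(x)|x|^p$ for $\alpha>0$ and $0\le p<1$, with

$$
\chi=p\Big(1-\frac DG\Big),\qquad \theta=\frac{2\,\Gamma(1+p/2)^2}{\sqrt\pi\,\Gamma(p+1/2)}\Big(1-\frac DG\Big).
$$

For $p=0$, Theorem 1 gives the trace of each fixed power of the $2^N\times2^N$ transition matrix of the noisy binary network in terms of one $N\times N$ determinant.

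### 4.2 Padé activations

The functions $f(x)=x/\sqrt{1+\beta^2|x|^{2-2p}}$ of [1], with $0\le p<1$, satisfy both assumptions for $k=1$ and $D>0$. The case $p=0$, like $\tanh$, satisfies them for all $k$ and $D$.

Take a saturating activation and fix $D>0$. As $\lambda\to0$, we have $\sigma_1^2=\kappa-\theta+O(\lambda^4)\to0$.

As $\lambda\to\infty$, $f(\sqrt G\,z)$ tends to a multiple of $\mathrm{sgn}\,z$, so $K(Gu)/G\to\frac2\pi\arcsin u$. Then $\kappa\to\infty$, $q(D)/G\to0$ and $\chi\to0$, while $\theta$ and $\kappa_*$ both tend to $2/\pi$. Hence $\sigma_1\to0$ again, and

$$
F\simeq\frac{\pi}{\pi-2}\,\det(1-UW).
$$

The Jacobian factor is thus nearly independent of the input at both weak and strong coupling. Its fluctuations diverge in between, at $\kappa=1$.

### 4.3 Comparison with other works

The measure $\mu$ at $k=1$ is the Boltzmann measure of the squared speed studied in [8, 9], at temperature $D$. Ref. [8] observes that its zero-temperature limit weights equilibria by $1/|\det J|$. It also finds a replica symmetric solution with zero overlap and annealed free energy. Theorems 1 and 4 prove these last two statements, with self-couplings included, at every coupling and positive temperature. The determinant, the log-normal factor and the divergence at $\kappa=1$ lie beyond that order.

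The unweighted number of equilibria was studied in [3, 4], and Touboul [5] rigorously obtained the exponential rate of its expectation. Our results concern a weighted sum in a typical realization, including its prefactor. The weights matter: the single-neuron distribution found in [4] is not Gaussian, whereas ours is.

For noiseless binary networks, the mean numbers of cycles were computed in [15, 16]. Log-normal partition functions are familiar from the high-temperature Sherrington–Kirkpatrick model [13, 17]. Here log-normality holds on both sides of the singular point.

The equivalence of the dynamical covariance with that of a linear network of gain $U$ was proposed by Shen and Hu [18] and derived with cavity methods by Clark [19]. Theorem 4 is its counterpart for equilibria and cycles. Theorems 1 and 3 show that for traces the equivalence holds only after a correction $(1-\theta^k)/(1-\chi^k)$. The correction arises because the population variance relaxes with multiplier $\chi$, against $\theta$ in the linear network.

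## 5 Conclusions

The Jacobian factor of the static path integral has a closed form at large $N$. It is of order one whether it is carried by one equilibrium or by many, and this is why omitting it leaves the leading covariance unchanged. It diverges at the edge of chaos, which the participation dimension does not detect. Its inverse, averaged over inputs, is the first trace of the transfer operator, and every fixed trace follows from the effective linear network.

Several questions remain open. We have not determined how fast $F$ diverges at $\kappa=1$. We have not removed the exceptional inputs in Theorem 4, or the restriction on nearly degenerate orbits in Theorem 3 for $k\ge2$. Finally, traces at fixed $k$ do not by themselves control individual eigenvalues of $P$. That would require periods growing with $N$.

## Appendix A. The second moment at a single input

We prove Lemma 2 and complete the case $k=1$ of Theorem 3.

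### A.1 Good cycles

Conditionally on $H(\phi)=\xi$, $W$ has the law of $\bar W+W'A$. Here $W'$ is an independent copy of $W$, $A$ is deterministic with $\|A\|\le1$, and

$$
\bar W=\frac{\lambda^2}N\sum_{t,t'}(M(\phi)^{-1})_{tt'}\,\phi_t\,f(\phi_{t'-1})^T .
$$

The range of $\bar W$ lies in the span of the $\phi_t$. Under $p_{GI}$, the law of large numbers shows that $\bar W\mathrm{diag}f'(\phi_t)$ asymptotically sends $\phi_t$ to $\chi\phi_{t+1}$, and $\phi_{t'}$ to $\theta\phi_{t'+1}$ for $t'\ne t$. Therefore

$$
\det J\big|_{W=\bar W}\to2c_0:=(1-\chi^k)(1-\theta^k)^{k-1}>0 .
$$

Call $\phi$ *typical* if $|M(\phi)-GI|\le N^{-1/4}$, $|\phi|^2\le2kGN$, and this determinant exceeds $c_0$. By Lemma 1 and (3.2), the atypical configurations have vanishing mass (within $M\succeq\eta I$ if $D=0$).

For typical $\phi$, there is a constant $C_W$ such that $\|W\|\le C_W$ with conditional probability tending to one. Also, $\det J$ is a polynomial $\Pi$ of degree at most $kN$ in $N^2$ standard Gaussians, with $\Pi(0)\ge c_0$. Its expansion in normalized Hermite polynomials has at most $(N^2+1)^{kN}$ terms, and each such polynomial is at most one in modulus at the origin. Hence

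$$
\|\Pi\|_2\ge c_0(N^2+1)^{-kN/2}.
$$

The Carbery–Wright inequality [20] states that a Gaussian polynomial of degree at most $m$ satisfies $\mathbb P(|\Pi|\le u\|\Pi\|_2)\le Cm\,u^{1/m}$, with $C$ universal. So $|\det J|\ge e^{-N^2}$ with conditional probability at least $1-CN^2e^{-N/k}$.

Call a cycle *good* if it is typical, $\|W\|\le C_W$ and $|\det J|\ge e^{-N^2}$. Let $\tilde Y$ be the sum over good cycles. The two first-moment claims follow from (2.5) and (3.4).

### A.2 Smoothing one replica

Put $\varrho=e^{-N^3}$ and $\zeta=e^{-N^4}$. A good cycle $\phi'$ has $\|J(\phi')^{-1}\|\le e^{2N^2}$. By Hölder continuity,

$$
\|J(\phi')^{-1}J(\psi)-1\|\le N^{-2}\qquad\text{for }|\psi-\phi'|\le3\varrho .
$$

So $H$ is injective on this ball, and its determinant is constant there up to $1+o(1)$. The $\varrho$-balls around distinct good cycles are disjoint. The image of each contains the ball of radius $\varrho e^{-2N^2}/2$ around $\xi$. Consequently

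$$
\frac1{|\det J(\phi')|}=(1+o(1))\int_{|\psi-\phi'|\le\varrho}d\psi\;\gamma_\zeta(H(\psi)-\xi)\,\mathbf 1\{|H(\psi)-\xi|^2\le2kN\zeta\}. \tag{A.1}
$$

Use (A.1) for one factor of $\tilde Y^2$ and (2.5) for the other. This gives

$$
\mathbb E\tilde Y^2\le(1+o(1))\,\mathfrak m(\mathcal A),
$$

where $\mathfrak m$ is the two-replica measure with input covariance $\left(\begin{smallmatrix}D&D\\D&D+\zeta\end{smallmatrix}\right)$ at each time. The set $\mathcal A$ consists of pairs $(\phi,\psi)$ whose members satisfy $|M(\cdot)-GI|\le2N^{-1/4}$ and $|\cdot|^2\le3kGN$, and for which

$$
|\psi_t-\phi_t|\le C_W|f(\psi_{t-1})-f(\phi_{t-1})|+\sqrt{2kN\zeta}\quad\text{for all }t. \tag{A.2}
$$

If $D=0$, (A.2) also holds after any time shift or sign reversal of $\psi$, and we include these conditions in $\mathcal A$. These $2k$ symmetries then preserve both $\mathcal A$ and $\mathfrak m$.

Let $(x,y)\sim\mathcal N(0,M(\phi,\psi))$, and put

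$$
r_t^2=\operatorname{Var}(y_t-x_t)=\zeta+\frac{\lambda^2}N|f(\psi_{t-1})-f(\phi_{t-1})|^2 .
$$

By (A.2), $|\psi_t-\phi_t|\le C\sqrt N\,r_t$, and so $r_{t+1}\le Cr_t$. By periodicity, all the $r_t$ are comparable.

Call a pair *far* if $\operatorname{Var}(y_{t'}\pm x_t)\ge\epsilon_1$ for all $t,t'$ and both signs. Given $\epsilon_0>0$, we can choose $\epsilon_1$ so that all remaining pairs have $r_0\le\epsilon_0$. For $D>0$ this holds because every combination other than $y_t-x_t$ has variance at least $2D$. For $D=0$ it holds after one of the $2k$ symmetries. The resulting factor $2k$ is harmless, since then $\kappa>1$ and these pairs will have vanishing mass.

### A.3 The three regions

Under the change of variables $\psi=\phi+\epsilon v$, the measure keeps the form (2.4), with

$$
\mathbf f_\epsilon(x,v)_{t+1}=\Big(f(x_t),\ \frac{f(x_t+\epsilon v_t)-f(x_t)}\epsilon\Big),\qquad \mathbf D=\mathrm{diag}\big(DI,\ \zeta\epsilon^{-2}I\big).
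$$

The growth bound on $\mathbf f_\epsilon$ is uniform in $\epsilon$. At $\epsilon=0$ its second component is $f'(x_t)v_t$.

Consider the map $T$ for $\mathbf f_0$ with input covariance $\mathrm{diag}(DI,zI)$. At a positive definite fixed point, $M_{xx}=GI$. Gaussian regression of $v$ on $x$ shows that $T$ shifts $M_{x_tv_{t'}}$ in time and multiplies it by $\chi$ if $t=t'$, and by $\theta$ otherwise. So $M_{xv}=0$. The corresponding multipliers for $M_{vv}$ are then $\kappa$ and $\theta$, and $z$ is added on the diagonal.

Since $\kappa\ne1$, there is no such fixed point for $z=0$. For $z=1$ there is none if $\kappa>1$. If $\kappa<1$ there is exactly one, with $M_{vv}=I/(1-\kappa)$. Its derivative is triangular in the blocks $xx$, $xv$, $vv$, and

$$
\det(1-T')=(1-\chi^k)\Gamma_k\cdot(1-\chi^k)(1-\theta^k)^{k-1}\cdot(1-\kappa^k)\Gamma_k=a_k^2e^{-\tau(D)}.
$$

**Core: $r_0\le\sqrt\zeta/\epsilon_0$.** Take $\epsilon=\sqrt\zeta$. Then $|v|^2\le CN$, and by (3.3) $M$ lies in a compact positive definite set. Replacing $\mathbf f_\epsilon$ by $\mathbf f_0$ changes $M$ by at most $e^{-cN^4}$, and the density by a factor $1+o(1)$. By Lemma 1, the mass is at most $a_k^{-2}e^{\tau(D)}+o(1)$ if $\kappa<1$, and is $o(1)$ if $\kappa>1$.

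**Shells: $\sqrt\zeta/\epsilon_0\le r_0\le\epsilon_0$.** Divide this range into $O(N^4)$ shells $\epsilon\le r_0\le2\epsilon$, and rescale each by its $\epsilon$. Then $|\Phi|^2\le CN$ and

$$
\|M_{xx}-GI\|\le G/2,\qquad c\le M_{v_tv_t}\le C, \tag{A.3}
$$

with constants independent of $\epsilon_0$.

By Appendix B, we may assume $M\succeq u_0^2I$ at a cost $e^{-N}$, uniformly for small $\epsilon$. On the resulting compact set, $T$ converges uniformly as $\epsilon_0\to0$ to the map with $\epsilon=z=0$, which has no fixed point. For small $\epsilon_0$, Lemma 1(a) bounds each shell by $Ce^{-cN}$. Their total mass vanishes.

**Far pairs.** Appendix B again lets us restrict to a compact positive definite set, where $\zeta$ can be set to zero. The fixed point analysis is that of Sec. 3.2 with $s_{12}=D$. If $\kappa<1$, (2.2) has no root in $(-G,G)$, and the mass is $o(1)$. If $\kappa>1$, it has the single root $q(D)$, and the mass is at most $a_k^{-2}e^{\tau(D)}+o(1)$.

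Adding the three regions proves the second-moment bound. Distinct good cycles never contribute to the core, because for them $|\psi-\phi|\ge\varrho$. Equal cycles never give far pairs. This completes the proof of Lemma 2.

### A.4 Small equilibria

Let $D=0$ and $k=1$. The arguments of A.1 and A.2 apply at the origin with $\bar W=0$. With probability tending to one, the origin therefore satisfies (A.1), and every other equilibrium has $|\phi|\ge\varrho$. Since $\phi=Wf(\phi)$, these equilibria have $M(\phi)\ge\zeta$.

It thus suffices to show that $\mathfrak m(\zeta\le M\le\eta)\to0$ for one replica with input variance $0$ or $\zeta$. The first case bounds the nonzero equilibria by (2.5), and the second bounds the origin by (A.1).

Rescale a shell $\epsilon^2\le M\le4\epsilon^2\le\eta$ by $\epsilon$. Its mean field map satisfies $T(M)\ge\lambda^2V(\eta)M$ on $[1,4]$, and $\lambda^2V(\eta)>1$. Lemma 1(a) bounds the sum over shells by $CN^4e^{-cN}$.

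## Appendix B. Nearly singular collective fields

If $k=1$ and $D>0$, apply (3.3) in the variables $(v,x)$. It bounds the least eigenvalue of $M$ from below, both in the shells and for far pairs. In the other cases $f$ is analytic and we use the following lemma.

**Lemma 3.** *Let $\mathcal S$ be a compact set of positive semidefinite $n\times n$ matrices. Let $\mathbf f_\epsilon(y)$ be smooth in $(\epsilon,y)$, with $\mathbf f_0$ real analytic. Suppose that for every $M\in\mathcal S$, no nontrivial linear combination of the components of $\mathbf f_0$ vanishes identically on a translate of the range of $M$. Then for each $b$ there is $u_0>0$ such that*

$$
\mathfrak m\big(M(\Phi)\in\mathcal S,\ \lambda_{\min}(M(\Phi))\le u_0^2,\ |\Phi|^2\le bN\big)\le e^{-N}
$$

*for large $N$, uniformly in small $\epsilon$ and in $\mathbf D\succeq0$.*

*Proof.* Consider the functions $z\mapsto w\cdot\mathbf f_\epsilon(y_0+(2M)^{1/2}z)$ on the unit cube, for $|w|=1$, $M\in\mathcal S$ and bounded $y_0$. At $\epsilon=0$, analyticity gives at every point a nonzero directional derivative of some order $j\ge0$. It stays nonzero for nearby points and parameters.

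On an interval where $|h^{(j)}|\ge c$ with $j\ge1$, the set $\{|h|\le u\}$ has length at most $Cu^{1/j}$ [21]. By compactness, the sublevel sets of our functions have volume at most $Cu^c$, uniformly for small $\epsilon$. Summing the Gaussian density over unit cubes gives, for $y\sim\mathcal N(0,2M)$,

$$
\mathbb P\big(|y|^2\le4b,\ |w\cdot\mathbf f_\epsilon(y)|\le5u/\lambda\big)\le Cu^c. \tag{B.1}
$$

The part of $\mathcal S$ with $u^2\le\lambda_{\min}\le4u^2$ has a $u^2/2$-net of size at most $Cu^{-2n^2}$. Suppose $M(\Phi)$ is within $u^2/2$ of a net point $M_0$. Then $M_0/2\preceq M(\Phi)\preceq2M_0$, so $p_{M(\Phi)}\le2^{nN}p_{2M_0}$.

Let $w$ be the lowest unit eigenvector of $M_0$. Then

$$
\frac{\lambda^2}N\sum_i\big(w\cdot\mathbf f_\epsilon(\Phi_i)\big)^2\le w\cdot M(\Phi)w\le5u^2 .
$$

Together with $|\Phi|^2\le bN$, this forces at least half of the $\Phi_i$ into the event in (B.1). The mass at scale $u$ is therefore at most $Cu^{-2n^2}(C'u^c)^{N/2}$. Sum over dyadic $u\le u_0$, with $u_0$ small. ∎

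It remains to check the hypothesis in the two regions.

**Far pairs.** Let $\mathcal S$ be defined by the far condition, together with diagonal blocks sufficiently close to $GI$. Then no two of the $2k$ coordinates are proportional. A linear combination has the form $\sum_aw_af(y_{0,a}+\ell_a(z))$, with nonzero and pairwise nonproportional linear forms $\ell_a$.

Fix $a$. For each $a'\ne a$, differentiate in a direction annihilated by $\ell_{a'}$ but not by $\ell_a$. If the combination vanishes, this leaves $w_af^{(2k-1)}\equiv0$. Since $f$ is not a polynomial, $w_a=0$.

**Shells.** Let $\mathcal S$ be given by (A.3). On a translate of the range of $M$, $x$ is free and $v=Bx+v'$, where $B$ is a fixed matrix and $v'$ ranges over an affine space. Suppose that

$$
\sum_t\big[w_tf(x_t)+w_t'f'(x_t)v_t\big]\equiv0 .
$$

The functions $f'(x_t)$ are linearly independent, so each $\beta_t=w'_tv'_t$ is constant. Mixed derivatives in $x_t$ and $x_{t'}$ give $w_t'B_{tt'}=0$ for $t\ne t'$, because $f''$ is not constant. With $\alpha_t=w'_tB_{tt}$, each function

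$$
w_tf(x)+(\alpha_tx+\beta_t)f'(x)
$$

must then be constant.

Its even part gives $\beta_t=0$. Its odd part vanishes, and differentiating at zero gives $\alpha_t=-w_t$. Since $f\not\equiv xf'$, both are zero. Hence $w_t'v_t\equiv0$, and $M_{v_tv_t}>0$ implies $w_t'=0$.
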